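# A Short Proof of Convergence for Consistent Approximations of Adaptive Estimators in Reproducing Kernel Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

Bobade, Majumdar, Pereira, Kurdila and Ferris introduced an online estimator whose function estimate evolves in a reproducing kernel Hilbert space (RKHS). Their main theorem asserts that finite dimensional approximations of this estimator converge uniformly on bounded time intervals. For bounded continuous kernels and continuous trajectories, this paper 1) proves that convergence from a single Lyapunov identity, for orthogonal projections with their gain and for every other scheme with consistent gains, 2) shows that, for a nonzero input vector, consistency is necessary for convergence on all trajectories and initial data, and 3) bounds the error of orthogonal projection schemes without an exponential factor in time, when the trajectory solves the plant equation and the initial estimate lies in the approximating space. An example shows that the original statement fails for some of the nonorthogonal operators that it admits.

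## 1. Introduction

### 1.1 Motivation: Computable Function Estimates

A vehicle that builds a road map while driving must infer a function from its effect on a dynamical system. With this application in mind, Bobade et al. [1] let the estimate of the unknown function evolve in an RKHS $H$, so that no basis has to be fixed in advance. Any computation, however, takes place in a finite dimensional subspace $H_j$. The method is justified by Theorem 4 of [1], which says that the computed estimates approach the ideal ones as $j\to\infty$. Our purpose is to give a short proof of this result and to find exactly when it holds. All references to [1] concern its arXiv text.

### 1.2 Related Research

#### 1.2.1 Approximation of RKHS Estimators

The proof in [1] differentiates the unweighted squared error, bounds the coupling terms one at a time, and applies Gronwall's inequality. Its last step needs the approximation operators $\Pi_j:H\to H_j$ to satisfy $\|I-\Pi_j\|\to0$. This is impossible when $H$ is infinite dimensional, because $\Pi_j$ then annihilates a unit vector.

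The closest later work known to us is that of Guo, Paruchuri and Kurdila [2, Theorem 2]. They treat scalar gains and orthogonal projections over a compact manifold, and they replace the operator norm by the projection error of the kernel functions along the trajectory. Their proof also estimates three coupling terms separately and ends with a Gronwall factor $e^{bt}$.

#### 1.2.2 Galerkin Methods and Approximation Theory

In the analysis of parabolic problems it is standard to compare a Galerkin solution with a suitable projection of the exact solution. This device is due to Wheeler [3]; see also [4, Chapter 1]. Our comparison function is an adaptation of it. Our error bounds use a weighted form of the power function of scattered data approximation [5].

#### 1.2.3 Online Adaptive Estimation and Control

The Lyapunov function below is classical [6], and [1] uses it to prove stability. It is also standard to treat the error in approximating a fixed unknown function as a disturbance [7]. Here that idea is applied to the moving estimate $\hat f(t)$. Convergence under persistent excitation in an RKHS is studied, in a more general form than ours, in [8]. We claim no novelty for the arguments of Section 3.

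### 1.3 Overview of Results

#### 1.3.1 Adaptive Estimation in $\mathbb R^d\times H$

Let $k_\xi\in H$ be the kernel function centered at $\xi$, so that $h(\xi)=(k_\xi,h)$, and write $k_x$ for $t\mapsto k_{x(t)}$. The plant is

$$\dot x=Ax+B\,(k_x,f),\tag{1.1}$$

where $A$ is Hurwitz, $B\in\mathbb R^d$, and $f\in H$ is unknown. The estimator of [1] is

$$\dot{\hat x}=A\hat x+B\,(k_x,\hat f),\qquad \Gamma\dot{\hat f}=k_x\,B^TP(x-\hat x).\tag{1.2}$$

Here $P$ and $Q$ are symmetric positive definite matrices with $A^TP+PA=-Q$. The gain $\Gamma\in\mathcal L(H)$ is self-adjoint and positive, with a bounded inverse. The errors $\tilde x=x-\hat x$ and $\tilde f=f-\hat f$ obey

$$\dot{\tilde x}=A\tilde x+B\,(k_x,\tilde f),\qquad \Gamma\dot{\tilde f}=-k_x\,B^TP\tilde x.\tag{1.3}$$

Equations (1.2) and (1.3) make sense for any continuous path $x$ in the domain of the kernel.

#### 1.3.2 Existence, Stability, and Convergence Rates

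The idea of the proof is to drive the finite dimensional learning law with the error signal of the *ideal* estimator. Its output $w_j$ is an explicit integral, which tends to $\hat f$ by dominated convergence when the gains are consistent (Definition 2). The pair $(\hat x-\hat x_j,\ w_j-\hat f_j)$ then solves a system of the form (1.3), with zero initial data and one small scalar disturbance. In the Lyapunov function of that system the coupling terms cancel. They need no estimates, and Gronwall's inequality is not used.

Apart from the solvability of linear differential equations, the whole argument consists of Lemma 1 and the proof of Theorem 4. Theorems 1–3 recover the supporting results of [1], with the same numbering.

Consistency is automatic for the orthogonal projection scheme of [1], for every $\Gamma$. The statement in [1] also admits nonorthogonal operators, and for some of these it is false (Section 5). When $B\neq0$, Proposition 1 shows that Theorem 4 covers every scheme for which the conclusion holds for all continuous paths and initial data. Corollary 1 gives rates for orthogonal projections along plant trajectories when $\hat f(0)\in H_j$.

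## 2. Reproducing Kernel Hilbert Space

The assumptions of this section and of Section 1.3.1 hold throughout. Let $\Omega\subseteq\mathbb R^d$, and let $k:\Omega\times\Omega\to\mathbb R$ be symmetric, continuous and positive semidefinite. Its RKHS $H$ has inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$, and $k_\xi=k(\xi,\cdot)$. The Euclidean norm is $|\cdot|$.

As in [1], the embedding $H\hookrightarrow C(\Omega)$ is assumed to be uniform, that is, $\sup_\Omega|h|\le C\|h\|$ for all $h\in H$. Equivalently,

$$\|k_\xi\|\le C\qquad(\xi\in\Omega).\tag{2.1}$$

The map $\xi\mapsto k_\xi$ is norm continuous, since $\|k_\xi-k_\zeta\|^2=k(\xi,\xi)-2k(\xi,\zeta)+k(\zeta,\zeta)$. The evaluation functional $E_\xi=(k_\xi,\cdot)$ has adjoint $E_\xi^*\alpha=\alpha k_\xi$, which converts the operator notation of [1] into ours.

We also use the inner product $(h,v)_\Gamma=(\Gamma h,v)$. Its norm $\|\cdot\|_\Gamma$ is equivalent to $\|\cdot\|$.

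## 3. Existence, Uniqueness and Stability

We begin with the Lyapunov computation, allowing a scalar disturbance $\rho$. Put $\beta=|Q^{-1/2}PB|^2$.

**Lemma 1.** *Let $G$ be a bounded self-adjoint operator on a Hilbert space $K$. Suppose that $C^1$ functions $e(t)\in\mathbb R^d$ and $g(t)\in K$ satisfy*

$$\dot e=Ae+B\,[(\phi,g)+\rho],\qquad G\dot g=-\phi\,B^TPe$$

*for some $\phi(t)\in K$ and $\rho(t)\in\mathbb R$. Then $V=e^TPe+(Gg,g)$ satisfies*

$$\dot V=-e^TQe+2\rho\,B^TPe\le\beta\rho^2 .$$

*Proof.* Differentiation gives

$$\dot V=-e^TQe+2B^TPe\,[(\phi,g)+\rho]-2B^TPe\,(\phi,g).$$

The terms containing $g$ cancel. What remains equals $\beta\rho^2-|Q^{1/2}e-\rho\,Q^{-1/2}PB|^2$. ∎

Equation (1.3) is the case $\rho=0$. Along its solutions, $V=\tilde x^TP\tilde x+\|\tilde f\|_\Gamma^2$ therefore satisfies

$$V(t)+\int_0^t\tilde x^TQ\tilde x\,ds=V(0).\tag{3.1}$$

**Theorem 1.** *Let $x\in C([0,T];\Omega)$. For every initial value, each of (1.2) and (1.3) has a unique solution in $C^1([0,T];\mathbb R^d\times H)$. In the supremum norm, the solution is a Lipschitz function of the initial value.*

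*Proof.* Both systems have the form $\dot X=L(t)X+b(t)$ with $L$ and $b$ norm continuous. The $n$th iterate of the Picard map has Lipschitz constant at most $(T\max\|L\|)^n/n!$. It is a contraction for large $n$, which gives existence and uniqueness. The difference of two solutions solves (1.3), so (3.1) gives the Lipschitz dependence. ∎

All the operators involved are bounded, so these solutions coincide with the mild solutions of [1].

The next two proofs use Barbalat's lemma [6]: if a $C^1$ function $z:[0,\infty)\to\mathbb R^m$ has a finite limit at infinity and $\dot z$ is uniformly continuous, then $\dot z\to0$.

**Theorem 2.** *Let $x\in C([0,\infty);\Omega)$. The origin is Lyapunov stable for (1.3), and every solution satisfies $\tilde x(t)\to0$.*

*Proof.* The function $V^{1/2}$ is an equivalent norm on $\mathbb R^d\times H$, and by (3.1) it does not increase along solutions. This proves stability and shows that $V(t)$ has a limit. By (1.3) and (2.1), $\dot{\tilde x}$ is bounded. Hence $\dot V=-\tilde x^TQ\tilde x$ is Lipschitz in time, and it tends to zero by Barbalat's lemma. ∎

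**Definition 1** ([1]). The trajectory $x$ is *strongly persistently exciting* if there are $\gamma,\Delta>0$ such that, for all sufficiently large $t$,

$$\int_t^{t+\Delta}(k_{x(s)},h)^2\,ds\ge\gamma\|h\|^2\qquad\text{for every }h\in H.$$

**Theorem 3.** *Let $B\ne0$ and let $\Omega$ be closed. If $x:[0,\infty)\to\Omega$ solves (1.1) and is strongly persistently exciting, then $\|\tilde f(t)\|\to0$.*

*Proof.* Since $f$ is bounded and $A$ is Hurwitz, $x$ and $\dot x$ are bounded. So $x$ is a Lipschitz path in a compact subset of $\Omega$, and $k_x$ is uniformly continuous. By (3.1) and Theorem 2, $\tilde f$ is bounded and $\dot{\tilde f}\to0$. Hence $y=(k_x,\tilde f)$ and $\dot{\tilde x}=A\tilde x+By$ are uniformly continuous. Barbalat's lemma gives $\dot{\tilde x}\to0$, and so $y\to0$. Therefore

$$\sup_{t\le s\le t+\Delta}|(k_{x(s)},\tilde f(t))|\le\sup_{s\ge t}|y(s)|+C\Delta\sup_{s\ge t}\|\dot{\tilde f}(s)\|\longrightarrow0 .$$

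Now take $h=\tilde f(t)$ in Definition 1. ∎

The alternative hypotheses (i) and (ii) of [1, Theorem 3] are not needed. The condition $B\neq0$ is needed, since otherwise $\hat f$ is constant.

Closedness of $\Omega$ is no restriction relative to [1]. Summing Definition 1 over an orthonormal set and using Bessel's inequality gives $\dim H\le C^2\Delta/\gamma$. For the strictly positive definite kernels of [1], strong excitation thus forces $\Omega$ to be finite.

## 4. Finite Dimensional Approximations

### 4.1 Convergence of Finite Dimensional Approximations

Let $H_j\subseteq H$ be finite dimensional subspaces. Let $\Pi_j:H\to H_j$ be uniformly bounded linear operators with $\Pi_jh\to h$ for every $h\in H$, and let $\Gamma_j$ be self-adjoint and positive definite on $H_j$. Since $E_\xi\Pi_j^*v=(\Pi_jk_\xi,v)$, the scheme of [1] reads

$$\dot{\hat x}_j=A\hat x_j+B\,(\Pi_jk_x,\hat f_j),\qquad \Gamma_j\dot{\hat f}_j=\Pi_jk_x\,B^TP(x-\hat x_j),\tag{4.1}$$

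with $\hat x_j(0)=\hat x(0)$ and $\hat f_j(0)=\Pi_j\hat f(0)$. This linear system is uniquely solvable, as in Theorem 1.

The gain used in [1] is $\Gamma_j=\Pi_j\Gamma\Pi_j^*$. When $\Pi_j$ is the orthogonal projection, $\Pi_j^*$ is the inclusion of $H_j$ in $H$. That gain is then the *Galerkin gain*, which is defined by

$$(\Gamma_jv,v')=(v,v')_\Gamma\qquad(v,v'\in H_j).$$

**Definition 2.** The gains are *consistent* if, for every $x\in C([0,T];\Omega)$, the vectors $\Gamma_j^{-1}\Pi_jk_{x(t)}$ are bounded uniformly in $j$ and $t$ and converge to $\Gamma^{-1}k_{x(t)}$ for each $t$.

**Theorem 4.** *Let $x\in C([0,T];\Omega)$. Suppose that the $\Gamma_j$ are the Galerkin gains or, more generally, that they are consistent. Then, as $j\to\infty$,*

$$\|\hat x-\hat x_j\|_{C([0,T];\mathbb R^d)}\to0,\qquad\|\hat f-\hat f_j\|_{C([0,T];H)}\to0.\tag{4.2}$$

*In particular, (4.2) holds when the $\Pi_j$ are the orthogonal projections and $\Gamma_j=\Pi_j\Gamma\Pi_j^*$.*

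*Proof.* Suppose that the gains are consistent. Put $u=B^TP(x-\hat x)$ and

$$w_j(t)=\Pi_j\hat f(0)+\int_0^t\Gamma_j^{-1}\Pi_jk_{x(s)}\,u(s)\,ds\in H_j .$$

Since $\hat f(t)=\hat f(0)+\int_0^t\Gamma^{-1}k_{x(s)}u(s)\,ds$, dominated convergence shows that $w_j\to\hat f$ uniformly on $[0,T]$. Consequently the scalar functions

$$\rho_j=(k_x,\hat f)-(\Pi_jk_x,w_j)$$

are uniformly bounded and tend to zero pointwise, so $\int_0^T\rho_j^2\,ds\to0$.

The differences $e_j=\hat x-\hat x_j$ and $g_j=w_j-\hat f_j$ vanish at $t=0$. By (1.2) and (4.1),

$$\dot e_j=Ae_j+B\,[(\Pi_jk_x,g_j)+\rho_j],\qquad \Gamma_j\dot g_j=-\Pi_jk_x\,B^TPe_j .$$

Lemma 1 gives

$$e_j(t)^TPe_j(t)+(\Gamma_jg_j(t),g_j(t))\le\beta\int_0^t\rho_j^2\,ds.\tag{4.3}$$

Thus $e_j\to0$ uniformly. The same is then true of $\dot g_j=-\Gamma_j^{-1}\Pi_jk_x\,B^TPe_j$, and hence of $g_j$. So $\hat f_j=w_j-g_j\to\hat f$ uniformly, which proves (4.2).

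It remains to check that Galerkin gains are consistent. Let $R_j$ be the projection onto $H_j$ that is orthogonal for $(\cdot,\cdot)_\Gamma$. It does not increase $\|\cdot\|_\Gamma$, and $\|h-R_jh\|_\Gamma\le\|h-\Pi_jh\|_\Gamma\to0$. For $h\in H$ and $v\in H_j$,

$$(\Gamma_jR_j\Gamma^{-1}h,v)=(\Gamma^{-1}h,v)_\Gamma=(h,v).\tag{4.4}$$

Taking $h\in H_j$ shows that $\Gamma_j^{-1}\Pi_j=R_j\Gamma^{-1}\Pi_j$. These operators are uniformly bounded and converge strongly to $\Gamma^{-1}$. Together with (2.1), this gives consistency. ∎

The last paragraph did not use orthogonality of $\Pi_j$. Every family admitted in [1], including quasi-interpolants, therefore gives a convergent scheme when it is paired with the Galerkin gains.

### 4.2 Necessity of Consistency

The next result is not needed for Theorem 4. It shows that the hypothesis of that theorem cannot be weakened. We exclude the case $B=0$, in which (4.2) is trivial.

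**Proposition 1.** *Let $B\ne0$ and $T>0$. If (4.2) holds for every $x\in C([0,T];\Omega)$ and all initial values $(\hat x(0),\hat f(0))$, then the gains are consistent.*

*Proof.* Write $m_j(\xi)=\Gamma_j^{-1}\Pi_jk_\xi$. Given a path $x$, choose $\hat f(0)=0$ and $\hat x(0)=x(0)-B$, so that $u(0)=B^TPB>0$. By (4.2), the functions $u_j=B^TP(x-\hat x_j)$ tend to $u$ uniformly. Hence there are $c>0$ and $\tau\in(0,T]$ with $u,u_j\ge c$ on $[0,\tau]$ for all large $j$. If $x\equiv\xi$ on an interval $[a,b]$, then

$$\hat f_j(b)-\hat f_j(a)=m_j(\xi)\int_a^bu_j\,ds,\qquad \hat f(b)-\hat f(a)=\Gamma^{-1}k_\xi\int_a^bu\,ds.\tag{4.5}$$

Taking a constant path and $[a,b]=[0,\tau]$ gives $m_j(\xi)\to\Gamma^{-1}k_\xi$ for every $\xi\in\Omega$.

Suppose that the $m_j$ are not uniformly bounded along some continuous path $y$. Each single $m_j$ is bounded on $\Omega$, so there are $j_n\to\infty$ and $s_n\in[0,T]$ with $\|m_{j_n}(y(s_n))\|\ge n4^n$. After passing to a subsequence, we may assume that $s_n\to s_*$.

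Define $\sigma:[0,T]\to[0,T]$ by $\sigma(0)=s_*$ and $\sigma\equiv s_n$ on $I_n=[4^{-n}T,\,2\cdot4^{-n}T]$ for $n\ge1$. Let it be linear between these intervals and constant on $[T/2,T]$. Then $x=y\circ\sigma$ is continuous. For this path, (4.5) shows that the increment of $\hat f_{j_n}$ across $I_n$ has norm at least $cTn$ for large $n$. This contradicts the uniform convergence of $\hat f_j$. ∎

### 4.3 Convergence Rates

Inequality (4.3) also gives explicit bounds. With $R_j$ as above, define

$$p_j(\xi)=\|(I-R_j)\Gamma^{-1}k_\xi\|_\Gamma,\qquad \eta_j(t)=\beta\int_0^tp_j(x(s))^2\,ds .$$

When $\Gamma=I$ and $H_j$ is spanned by kernel functions, $p_j$ is the usual power function [5].

**Corollary 1.** *Let $\Pi_j$ be the orthogonal projection and let $\Gamma_j=\Pi_j\Gamma\Pi_j^*$. Suppose that $x:[0,T]\to\Omega$ solves (1.1) and that $\hat f(0)\in H_j$. With $V(0)$ as in (3.1), we have on $[0,T]$*

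$$(\hat x-\hat x_j)^TP(\hat x-\hat x_j)\le\tfrac12V(0)\,\eta_j^2,\qquad \|\hat f-\hat f_j\|_\Gamma^2\le V(0)\left(\eta_j+\tfrac12\eta_j^2\right).$$

*Proof.* In this case (4.4) gives $\Gamma_j^{-1}\Pi_j=R_j\Gamma^{-1}$, so $w_j=R_j\hat f$. Put $r=(I-R_j)\hat f$, and note that $r(0)=0$. Since $u^2\le\beta\,\tilde x^TQ\tilde x$, the Cauchy–Schwarz inequality and (3.1) give

$$\|r(t)\|_\Gamma^2\le\Big(\int_0^tp_j(x(s))\,|u(s)|\,ds\Big)^2\le V(0)\,\eta_j(t).$$

Because $r$ is $\Gamma$-orthogonal to $H_j$,

$$\rho_j=(k_x,r)=((I-R_j)\Gamma^{-1}k_x,\,r)_\Gamma .$$

Hence $\beta\rho_j^2\le V(0)\,\eta_j\dot\eta_j$, and (4.3) yields

$$e_j^TPe_j+\|g_j\|_\Gamma^2\le\tfrac12V(0)\,\eta_j^2 .$$

Both bounds follow, since $\hat f-\hat f_j=r+g_j$ is a $\Gamma$-orthogonal sum. ∎

If $p_j\le\varepsilon$ along the trajectory, then $\eta_j(t)\le\beta t\varepsilon^2$. Under the hypotheses of the corollary, the state error is thus $O(t\varepsilon^2)$ and the function error is $O(\sqrt t\,\varepsilon+t\varepsilon^2)$.

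## 5. An Analytical Example

We show that the gain $\Pi_j\Gamma\Pi_j^*$ can fail for nonorthogonal projections, even along a plant trajectory with $\hat x(0)=x(0)$.

Take $\Omega=\mathbb R$ and $k(\xi,\zeta)=e^{-(\xi-\zeta)^2}$. Let $A=-1$, $B=P=1$, $Q=2$, $\Gamma=I$ and $f=k_1$. Then $x\equiv1$ solves (1.1). Extend the unit vector $\psi_1=k_1$ to an orthonormal basis $\psi_1,\psi_2,\dots$ of $H$, and set

$$H_j=\operatorname{span}\{\psi_1,\dots,\psi_j\},\qquad \Pi_jh=\sum_{i=1}^j(h,\psi_i)\psi_i+(h,\psi_{j+1})\psi_1 .$$

The spaces are nested, $\Pi_j$ is a projection onto $H_j$ of norm at most $2$, and $\Pi_jh\to h$ for every $h$. So the hypotheses of [1, Theorem 4] hold. However, $\Pi_j^*\psi_1=\psi_1+\psi_{j+1}$, and therefore $\Gamma_j=\Pi_j\Pi_j^*$ satisfies $\Gamma_j\psi_1=2\psi_1$.

Start from $\hat x(0)=1$ and $\hat f(0)=0$. The solutions of both (1.2) and (4.1) have the form $(z,a\psi_1)$, where

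$$\dot z=-z+a,\qquad\dot a=\mu(1-z),\qquad z(0)=1,\quad a(0)=0.$$

For (1.2) we have $\mu=1$, while for (4.1) we have $\mu=\tfrac12$ for every $j$. Since $a''(0)=\mu$ and $z'''(0)=\mu-1$, the two solutions differ in both components on every interval $[0,T]$ with $T>0$. The differences do not depend on $j$, so both limits in (4.2) fail.

## 6. Conclusions

For bounded continuous kernels, the convergence of finite dimensional RKHS estimators on bounded time intervals follows from the same identity that gives their stability. The proof compares $\hat f_j$ with the output of its own learning law driven by the ideal error signal. It applies to the orthogonal projection scheme of [1] and to all other schemes with consistent gains. When $B\ne0$, these are exactly the schemes that converge for all continuous paths and initial data.
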